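# The Sample Complexity of Dictionary Learning under Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dictionary learning under a compact group of symmetries is posed over an infinite dimensional space of functions, and is solved after truncating to a bandwidth $N$. In this paper, we ask how the number of training signals must grow with $N$. We consider the atomic norm formulation of Ghosh, Low, Soh, Feng and Tan, for arbitrary distributions of bounded signals. For the group SO(3), parameter counting gives a bound of order $N^3$. We show that the correct order, for one atom and fixed small accuracy, is $\log N$. Up to a factor $\log\log N$, the same holds for SO(2), for O(2), and for convolutional dictionary learning. In particular, the infinite dimensional problem admits no distribution-free guarantee, in contrast with dictionary learning without symmetries. We also show that uniform convergence of the empirical risk takes $(\log N)^{2-o(1)}$ signals, so it cannot explain the true rate. Our upper bound instead compresses the stationary points of the empirical objective. The lower bounds use algebraic geometry codes and, for SO(3), the non-commutativity of the group.

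## 1. Introduction

A dictionary is learned from finitely many signals, and is then used to represent signals that it has not seen. One reason for building symmetries into the dictionary is the expectation that fewer examples will be needed. This paper determines how many are needed.

### 1.1 Group Invariant Dictionary Learning

Let $G$ be a compact group acting on $L^2(G)$ by the left regular representation $\tau$. Building on work of Soh [13], Ghosh, Low, Soh, Feng and Tan [4] measure how well unit-norm atoms $\Phi=(\phi_1,\dots,\phi_q)$ represent a signal $y$ by

$$f_\Phi(y)=\inf_{\ell_1,\dots,\ell_q}\ \frac12\Big\|y-\sum_{j=1}^q\ell_j\phi_j\Big\|^2+\lambda\sum_{j=1}^q\|\ell_j\|_G. \tag{1}$$

Here the codes $\ell_j$ are operators, and $\|\cdot\|_G$ is the atomic norm induced by $\{\pm\tau(g):g\in G\}$. The dictionary is learned by minimizing the average of (1) over a dataset, after discarding all irreducible representations beyond a bandwidth $N$.

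For a Lagrangian version of this problem, it is proved in [4] that the truncated optimal values converge as $N\to\infty$. The dataset is held fixed in that limit, while the number of parameters grows without bound. This raises a statistical question:

> How many signals does it take to learn an invariant dictionary at bandwidth $N$? Does a single sample size suffice for all bandwidths?

### 1.2 Generalization in Dictionary Learning

Two kinds of bounds are available for $n$ training signals. Maurer and Pontil [8] bound the generalization error of a dictionary with $K$ elements and $\ell_1$-bounded codes by $O(K\sqrt{\log n/n})$, in any Hilbert space. Without symmetries, the dimension therefore plays no role. An invariant dictionary contains every translate of its atoms, however, and even after discretization $K$ is polynomial in $N$.

Vainsencher, Mannor and Bruckstein [15] and Gribonval et al. [5] instead count parameters. The latter work covers penalized losses and shift invariant dictionaries. This approach asks for about $qN$ signals for SO(2) and $qN^3$ signals for SO(3). Singh, Póczos and Ma [12] study a different quantity, the denoising error of convolutional dictionary learning.

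A logarithmic dependence on the number of translates is known for supervised predictors that take a maximum of linear scores; see Sabato and Tishby [10], and Vardi, Shamir and Srebro [16]. The loss (1) differs in that it also depends on the inner products between translates of the atoms. Moreover, in an unsupervised problem a shattered set does not by itself give a lower bound for learning. Both differences turn out to matter.

### 1.3 Our contributions

Our **first contribution** is an excess risk bound of order $\sqrt{q\log N/n}$ for the empirical minimizer, up to logarithms of $n$. The underlying generalization bound holds for all stationary points of the empirical objective.

Our **second contribution** is a lower bound for every estimator. Its dependence on $N$ matches up to a factor $\log\log N$ in the sample size. For SO(3) with one atom and fixed accuracy, we remove this factor. It follows that no sample size suffices for all bandwidths.

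Our **third contribution** is to show that uniform convergence over all dictionaries, which is the method of [5, 8, 15], costs a second power of the logarithm. Learning is known to be possible without uniform convergence in stochastic convex optimization [11]. Here a gap arises from the symmetry.

For one atom and any fixed, sufficiently small accuracy, the required numbers of signals are as follows.

| Group | Learning | Uniform convergence |
|---|---|---|
| SO(3) | $\Theta(\log N)$ | $(\log N)^{2-o(1)}$ |
| SO(2), O(2), $\mathbb Z/N$ | $(\log N)^{1-o(1)}$ | $(\log N)^{2-o(1)}$ |
| $(\mathbb Z/2)^k$ with $N=2^k$ | $\Theta(\log N)$ | $\Theta(\log^2N)$ |

## 2. Preliminaries

We fix $\lambda\in(0,1)$, and all signals lie in the unit ball. (For $\lambda\ge1$ the zero code is always optimal.) The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\lambda$. We make no attempt to optimize them.

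### 2.1 Preliminaries on Group Representations

For $G=$ SO(2), O(2) or SO(3), let $H$ be the space of real functions on $G$ whose Fourier series involves only frequencies, or Wigner indices, at most $N$. We also consider two finite groups of order $N$, for which $H$ consists of all real functions on $G$. These are $\mathbb Z/N$, which gives convolutional dictionary learning, and the *dyadic* group $(\mathbb Z/2)^k$. Throughout, $N\ge2$.

Let $\mathcal U=\{\pm\tau(g):g\in G\}$. This is a compact group of orthogonal operators on $H$, and $\|\cdot\|_G$ is the gauge of its convex hull. A rotation by angle $\vartheta$ satisfies $\|\tau(g)-I\|\le N|\vartheta|$. Hence in all five cases $\mathcal U$ has an $\eta$-net of size at most $(CN/\eta)^3$ in operator norm, for $0<\eta\le1$. Also $\dim H\le CN^3$. The upper bounds use no other property of the representation.

**Highest weight vectors.** In the four non-dyadic cases we define a function $\zeta$ from $G$ to the closed unit disc. It is the basic character for SO(2) and $\mathbb Z/N$. For O(2) it is $e^{i\vartheta}$ on rotations and $0$ on reflections. For SO(3) it is the Wigner entry $D^{(1)}_{11}$, and then $\zeta^s=D^{(s)}_{ss}$.

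For $1\le s<N/2$, the function $\zeta^s$ is a diagonal coefficient of an irreducible unitary representation. It has weight $s$ under right translation by the rotations about the distinguished axis (or by $\mathbb Z/N$). Let $W_s$ be the space of real parts of complex combinations of its left translates. Since different weights are orthogonal, the invariant subspaces $W_s\subset H$ are orthogonal to each other and to the constants. By Schur orthogonality, the normalization $w_s$ of $\operatorname{Re}\zeta^s$ satisfies

$$\langle\tau(g)w_s,w_s\rangle=\operatorname{Re}\zeta(g)^s. \tag{2}$$

### 2.2 Preliminaries on Sparse Coding

Let $\ell$ be an optimal code in (1), and let $r=y-\sum_j\ell_j\phi_j$ be its residual. Comparison with the zero code gives $0\le f_\Phi\le\frac12$ and $\sum_j\|\ell_j\|_G\le B:=1/(2\lambda)$. Differentiating in the scale of $\ell_j$ gives

$$\langle r,\ell_j\phi_j\rangle=\lambda\|\ell_j\|_G. \tag{3}$$

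Write $\mathcal U\Phi=\{U\phi_j:U\in\mathcal U,\ j\le q\}$. Codes of total norm at most $t$ produce exactly the vectors $tz$ with $z\in\operatorname{conv}(\mathcal U\Phi)$. Using (3), and then optimizing over $t$, we obtain

$$\frac12\|y\|^2-f_\Phi(y)=\frac12\|y-r\|^2=\max_{0\ne z\in\operatorname{conv}(\mathcal U\Phi)}\frac{(\langle y,z\rangle-\lambda)_+^2}{2\|z\|^2}\le\frac12(\|y\|-\lambda)_+^2. \tag{4}$$

Finally, let $r'$ be any vector with $\langle r',z\rangle\le\lambda+\nu$ for all $z\in\mathcal U\Phi$, where $\nu\ge0$. From $\frac12\|r\|^2\ge\langle r,r'\rangle-\frac12\|r'\|^2$ we get

$$f_\Phi(y)\ge\langle y,r'\rangle-\tfrac12\|r'\|^2-B\nu. \tag{5}$$

## 3. Framework and Statistical Guarantees

### 3.1 Problem Statement

Let $S=(y_1,\dots,y_n)$ be drawn independently from a distribution $P$ on the unit ball of $H$. We write $Pf$ for the expectation of $f$, and $P_Sf$ for its average over $S$. The *minimax excess risk* and the *uniform deviation* are

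$$\mathcal E_n=\inf_{\hat\Phi}\sup_P\Big(\mathbb E\,Pf_{\hat\Phi(S)}-\min_\Phi Pf_\Phi\Big),\qquad \mathcal D_n=\sup_P\ \mathbb E\sup_\Phi\,(Pf_\Phi-P_Sf_\Phi).$$

All dictionaries consist of $q$ unit vectors of $H$, and the estimator $\hat\Phi$ may be randomized.

**Definition (Stationarity).** A dictionary $\Phi$ is *stationary* for $S$ if the signals $y_i$ have optimal codes $(\ell_{ij})_j$, with residuals $r_i$, such that $\sum_i\ell_{ij}^*r_i$ is a multiple of $\phi_j$ for every $j$.

This is the Lagrange condition for the atoms when the codes are held fixed. Every local minimizer of $\Phi\mapsto P_Sf_\Phi$ is stationary, because fixing the codes gives a smooth majorant that agrees with the objective at $\Phi$.

### 3.2 Upper and Lower Bounds

Put $\omega(t)=\sqrt t\,\log(e+1/t)$.

**Theorem 3.1.** *For each of the five groups and every $P$,*
$$\mathbb E\sup_{\Phi\text{ stationary for }S}(Pf_\Phi-P_Sf_\Phi)\le C\,\omega\Big(\frac{q\log(Nn)}{n}\Big).$$
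*The same bound holds for the expected excess risk of an empirical minimizer, and hence for $\mathcal E_n$.*

**Theorem 3.2.** *For each of the five groups, $\mathcal D_n\le C\,\omega\big(q\log^2(Nn)/n\big)$.*

**Theorem 3.3.** *Let $L=\log N$ for the dyadic group, and $L=\log N/\log\log N$ for the other four groups. If $N\ge C$ and $q\le N^c$, then for all $n\ge1$,*
$$\mathcal E_n\ge c\min\Big\{1,\sqrt{\frac{qL}{n}}\Big\},\qquad \mathcal D_n\ge c\min\Big\{1,\sqrt{\frac{qL^2}{n}}\Big\}.$$

We prove Theorems 3.1 and 3.2 in Appendix A, and Theorem 3.3 in Appendix C.

The two exponents have the following explanation. An atom may contain a component orthogonal to every translate of the data. This component still affects the loss through its autocorrelation, which can store about $\log^2N$ bits. Stationarity excludes such components from the atoms that are used. It allows each atom to be rebuilt approximately from a bounded number of group elements and indices, and a group element costs only $O(\log N)$ bits.

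### 3.3 The Continuous Limit

Let $\Pi_N$ be the orthogonal projection of $L^2(G)$ onto $H$.

**Corollary 3.4.** *Let $G$ be SO(2), O(2) or SO(3), and allow signals and atoms in all of real $L^2(G)$.*

1. *For all $n$ and $q$, every estimator has expected excess risk at least $c$ for some $P$.*
2. *For every $P$, an empirical minimizer for the truncated signals $\Pi_Ny_i$ has expected excess risk at most $\frac12\mathbb E\|y-\Pi_Ny\|^2+C\,\omega(q\log(Nn)/n)$.*

*Proof.* Given $\Phi$, project its atoms onto $H$ and normalize them, replacing a zero projection by any unit vector. The resulting $\Phi'$ satisfies $f_{\Phi'}(\Pi_Ny)\le f_\Phi(y)$, since $\Pi_N$ commutes with $G$. Thus (1.) follows from Theorem 3.3 with $N$ large. For atoms in $H$ we have $f_\Phi(y)=f_\Phi(\Pi_Ny)+\frac12\|y-\Pi_Ny\|^2$, as in [4]. Theorem 3.1 now gives (2.). ∎

For fixed $q$ and $P$, any choice of bandwidths with $N\to\infty$ and $\log N=o(n)$ is therefore consistent.

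## 4. Hard Instances from Error-Correcting Codes

Theorem 3.3 rests on two constructions, which are proved in Appendix B. The first shows that aligning two unit vectors over a group of order $2^{O(m)}$ can compute an inner product of $m$ bits with a constant margin. It adapts the Merlin–Arthur protocol of Aaronson and Wigderson [2], in the algebraic geometry form due to Rubinstein [9]. Put $\gamma=1/512$.

**Proposition 4.1.** *For every $m_0\ge2^{10}$ there is an integer $m\in[m_0/128,m_0]$ with the following property. Let $K=\mathbb F_2^m\times\mathbb F_2^m$. There are an $\mathbb F_2$-vector space $V$ of dimension at most $8m$, an orthogonal representation $E_1$ of $K\times V$ of dimension at most $2^{24}m$, and unit vectors $b_0,b\in E_1$, such that $\beta(t,p):=\langle b_0,(t,p)b\rangle$ is nonnegative and, for $t=(t',t'')\in K$,*
$$\max_{p\in V}\beta(t,p)=2\gamma\ \text{ if }t'\cdot t''=0,\qquad \max_{p\in V}\beta(t,p)\le\gamma\ \text{ if }t'\cdot t''=1.$$

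The groups of interest contain no large subgroup of exponent two, except in the dyadic case. The second construction simulates one, as the approximate stabilizer of certain vectors $e_j$.

**Proposition 4.2.** *Let $\Gamma=(\mathbb Z/2)^k$, $k\ge1$, act on $E=\mathbb R^d$ by diagonal sign matrices, and let $0<\eta<1$. Suppose that*
$$\log N\ge C\big(k\log(2k/\eta)+\log(2qd)\big).$$
*In the dyadic case suppose only that $\log N\ge C(k+\log(2qd))$. Then there are unit vectors $e_1,\dots,e_q\in H$ and a linear isometry $J:E\to H$ such that, for every $j$:*

* *(a) For all $U\in\mathcal U$, we have $Ue_j\perp JE$, and $\langle e_i,Ue_j\rangle\le\frac12$ for $i\ne j$.*
* *(b) For each $x\in\Gamma$ there is $U\in\mathcal U$ with $\|Ue_j-e_j\|\le\eta$ and $\|UJ-Jx\|\le\eta$.*
* *(c) If $U\in\mathcal U$ and $\langle Ue_j,e_j\rangle\ge\frac34$, then $\|UJ-Jx\|\le\eta$ for some $x\in\Gamma$.*
* *(d) For each diagonal sign matrix $\sigma$ there is an orthogonal operator $\tilde\sigma$ on $H$ that commutes with $\mathcal U$, fixes $e_j$, and satisfies $\tilde\sigma J=J\sigma$.*

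The term $k\log k$ is the only source of the factor $\log\log N$ in Theorem 3.3.

## 5. Learning SO(3) Invariant Dictionaries

For SO(3) a different construction avoids this loss.

**Theorem 5.1.** *Let $G=\mathrm{SO}(3)$ and $q=1$. Then $\mathcal E_n\ge c$ whenever $1\le n\le c\log N$. Consequently, for each fixed sufficiently small $\varepsilon>0$, the least $n$ with $\mathcal E_n\le\varepsilon$ is of order exactly $\log N$.*

The proof is in Appendix D. Most of the training signals force the atom to consist of a constant, a spike, and a rotated highest weight vector, but they leave the relative orientation of the last two undetermined. Since SO(3) is not commutative, the autocorrelation of the atom depends on this orientation. Signals made of two nearby spikes are sensitive to about $\log N$ of its bits, while each such signal reveals at most one bit.

## 6. Concluding Remarks

We have shown that the statistical cost of bandwidth in group invariant dictionary learning is logarithmic, and that this cost cannot be avoided. Two matters remain open.

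**Iterated logarithms.** We do not know whether the factors $\log\log N$ in Theorem 3.3 can be removed in general. The dyadic case shows that the powers of $\log N$ in Theorems 3.1 and 3.2 cannot be improved using only the dimension and the covering numbers of the representation.

**Computation.** Our results concern the exact atomic norm, and do not address the cost of finding a minimizer. The algorithm of [4] updates the atoms by least squares followed by normalization, and its fixed points need not be stationary in our sense. Theorem 3.2 applies to its output. Whether the bound of Theorem 3.1 also applies is open.

## Appendix A. Proofs of Theorems 3.1 and 3.2

Both theorems are trivial for $q>n$, so we assume $q\le n$. We follow the ideas of sample compression [7] and of deriving covering numbers from mistake bounds [18]. The pairs $(S,\Phi)$ with $\Phi$ stationary for $S$ form a compact set, so the suprema below are measurable.

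### A.1 One-sided chaining

**Lemma A.1.** *For each sample $S$ of size $n$, let $\mathcal F(S)$ be a class of functions with values in $[0,1]$. Let $D\ge4$. Suppose that for each set $Y$ of at most $2n$ signals and each $\delta\in[1/n,1]$, there is a set $\mathcal B_\delta(Y)$ of at most $e^{D/\delta^2}$ functions with the following property. Whenever $S$ has entries in $Y$ and $f\in\mathcal F(S)$, some $F\in\mathcal B_\delta(Y)$ satisfies*
$$F\ge f\text{ on }Y,\qquad P_S(F-f)^2\le\delta^2.$$
*Then $\mathbb E\sup_{f\in\mathcal F(S)}(Pf-P_Sf)\le C\omega(D/n)$.*

*Proof.* We may assume $D<n$. By Jensen's inequality we may replace $P$ by $P_{S'}$, where $S'$ is an independent sample. Condition on the unordered pairs $\{y_i,y_i'\}$ and let $Y$ be their union. The remaining randomness consists of $n$ independent swaps.

Let $k_0=\lceil\log_2\sqrt{n/D}\rceil$. Given $f\in\mathcal F(S)$, put $F_0=1$, and let $F_k$ be the minimum of $F_{k-1}$ and the function provided for $\delta=2^{-k}$. Then $h_k=F_{k-1}-F_k$ is nonnegative and $P_Sh_k^2\le4^{1-k}$. It belongs to a set $\mathcal H_k$ of nonnegative functions, depending only on $Y$, with $\log|\mathcal H_k|\le2D4^k$. Moreover,
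$$(P_{S'}-P_S)f\le2^{-k_0}+(P_{S'}-P_S)F_{k_0}=2^{-k_0}+\sum_{k=1}^{k_0}(P_S-P_{S'})h_k.$$

For $a,b\ge0$ and $x=|a-b|$, we have
$$e^{a-b-2a^2}+e^{b-a-2b^2}\le e^{x-2x^2}+e^{-x}\le2.$$
The last step is clear for $x\ge\frac12$. Otherwise it follows from $e^{x-2x^2}\le1+x-x^2$ and $e^{-x}\le1-x+x^2/2$. Hence, for fixed $h\ge0$ and $s>0$,
$$\mathbb E\exp\big(sn(P_S-P_{S'})h-2s^2nP_Sh^2\big)\le1.$$
Summing over $\mathcal H_k$ and applying Jensen's inequality gives
$$\mathbb E\max_{h\in\mathcal H_k}\big[(P_S-P_{S'})h-2sP_Sh^2\big]\le\frac{2D4^k}{sn}.$$
With $s=4^k\sqrt{D/n}$, each level contributes at most $10\sqrt{D/n}$. ∎

### A.2 Proof of Theorem 3.1

Let $S$ have entries in $Y$, and let $\Phi$ be stationary for $S$. Put $\mu_j=\frac1n\sum_i\|\ell_{ij}\|_G$, so that $\sum_j\mu_j\le B$. Equation (3) identifies the Lagrange multipliers:
$$\frac1n\sum_i\ell_{ij}^*r_i=\lambda\mu_j\phi_j.$$

Let $\psi_1,\dots,\psi_q$ be any vectors in the unit ball, and put $\Delta_j=\phi_j-\psi_j$. Then
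$$z_j:=\frac1n\sum_i\ell_{ij}^*\Big(y_i-\sum_k\ell_{ik}\psi_k\Big)-\lambda\mu_j\psi_j=\lambda\mu_j\Delta_j+\frac1n\sum_i\ell_{ij}^*\sum_k\ell_{ik}\Delta_k.$$
The second expression gives $\sum_j\langle z_j,\Delta_j\rangle\ge\lambda\sum_j\mu_j\|\Delta_j\|^2$. Let
$$m_j=\max\big\{\langle Ux,\Delta_j\rangle:\ U\in\mathcal U,\ x\in Y\cup\{\psi_1,\dots,\psi_q\}\big\}.$$
Since $\mathcal U$ is a group containing $-I$, the first expression gives $\langle z_j,\Delta_j\rangle\le(2+B)\mu_jm_j$. Therefore

$$\lambda\sum_j\mu_j\|\Delta_j\|^2\le(2+B)\sum_j\mu_jm_j. \tag{6}$$

**Compression.** Put $c_1=\lambda/(4+2B)$ and $s_j=\|\Delta_j\|^2+\delta^2$, and fix a $c_1\delta$-net of $\mathcal U$. Start from $\psi_1=\dots=\psi_q=0$, and repeat the following step while some $j$ has $m_j>c_1s_j$.

Choose $x$ as in the definition of $m_j$, and $U$ in the net, with
$$\langle Ux,\Delta_j\rangle\ge c_1s_j-c_1\delta\|\Delta_j\|\ge c_1s_j/2.$$
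Let $t$ be the power of two in $(c_1s_j/4,c_1s_j/2]$. Replace $\psi_j$ by the projection of $\psi_j+tUx$ onto the unit ball.

This step decreases $s_j$ by at least $tc_1s_j-t^2\ge c_1^2s_j^2/8$, so it increases $1/s_j$ by at least $c_1^2/8$. As $1/s_j\le\delta^{-2}$, there are at most $Cq/\delta^2$ steps in total. At termination, (6) gives
$$\sum_j\mu_j\|\Delta_j\|^2\le\delta^2\sum_j\mu_j\le B\delta^2.$$

Put $\delta_j=\delta\lceil\|\Delta_j\|/\delta\rceil$, so that $\sum_j\mu_j\delta_j^2\le4B\delta^2$. Given $Y$, a step is specified by $j$, $t$, $U$ and the index of $x$. For $\delta\ge1/n$, the number of possible outcomes $(\psi_j,\delta_j)_{j\le q}$ is therefore at most $\exp(Cq\delta^{-2}\log(Nn))$.

**The majorant.** Define
$$F(y)=\min_{\sum_j\|\ell_j\|_G\le B}\ \frac12\Big\|y-\sum_j\ell_j\psi_j\Big\|^2+\sum_j\big(\lambda+(1+B)\delta_j\big)\|\ell_j\|_G.$$
For such codes, exchanging the $\psi_j$ and the $\phi_j$ changes the quadratic term by at most $(1+B)\sum_j\delta_j\|\ell_j\|_G$. Hence $F\ge f_\Phi$ on the unit ball, and
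$$F(y_i)-f_\Phi(y_i)\le2(1+B)\sum_j\delta_j\|\ell_{ij}\|_G.$$
By Cauchy–Schwarz, $P_S(F-f_\Phi)^2\le4(1+B)^2B\sum_j\mu_j\delta_j^2\le C\delta^2$. After rescaling $\delta$, Lemma A.1 applies with $D=Cq\log(Nn)$.

Finally, an empirical minimizer $\hat\Phi$ is stationary and satisfies $\mathbb E\,P_Sf_{\hat\Phi}\le\min_\Phi Pf_\Phi$. This gives the bound on the excess risk. ∎

### A.3 Proof of Theorem 3.2

Expanding the square in (1) shows that $f_\Phi$, restricted to $Y$, is determined by the numbers
$$\langle Uy,\phi_j\rangle,\qquad\langle U\phi_j,\phi_k\rangle\qquad(U\in\mathcal U,\ y\in Y,\ j,k\le q).$$
If these numbers change by $O(\delta)$, then so does $f_\Phi$, because optimal codes have total norm at most $B$. It suffices to specify them within $\delta$ for $U$ in a fixed $\delta$-net, which we take to be symmetric under $U\mapsto-U$.

For the first family, fix $j$ and start with $\psi=0$. While some $U$ in the net and $y\in Y$ satisfy $\langle Uy,\phi_j-\psi\rangle>\delta$, add $\delta Uy$ to $\psi$. Each step decreases $\|\phi_j-\psi\|^2$ by at least $\delta^2$. Over all $j$, there are at most $\exp(Cq\delta^{-2}\log(Nn))$ outcomes.

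For the second family we use a matrix entropy argument in the manner of [1, 6, 14]. For positive semidefinite matrices, put $\operatorname{Ent}(X)=-\operatorname{tr}X\log X$ and $\mathrm D(X\|Z)=\operatorname{tr}X(\log X-\log Z)$. We need two standard facts [17, Chapter 5]:

* If $X$ and $Z$ both have trace $a$, then $\mathrm D(X\|Z)\ge\|X-Z\|_1^2/(2a)$.
* For an orthogonal projection $\Pi$, applying $X\mapsto\Pi X\Pi+\Pi^\perp X\Pi^\perp$ to both arguments does not increase $\mathrm D$.

Let $\mathcal K_0$ be the set of positive semidefinite matrices on $H^q$ whose $q$ diagonal blocks have trace one. It contains the matrix $X^\star$ with blocks $X^\star_{jk}=\phi_j\phi_k^T$, and $\operatorname{tr}(UX^\star_{jk})=\langle U\phi_j,\phi_k\rangle$.

Let $X_t$ be the unique maximizer of entropy on $\mathcal K_t$. If some $j,k$ and some $U$ in the net satisfy $\operatorname{tr}U(X^\star-X_t)_{jk}>\delta$, put
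$$\mathcal K_{t+1}=\{X\in\mathcal K_t:\operatorname{tr}U(X-X_t)_{jk}\ge\delta\}.$$
This compact convex set still contains $X^\star$. Let $Z=(X_t+X_{t+1})/2$, and let $\Pi$ project onto the blocks $j$ and $k$. Since $\operatorname{Ent}(Z)\le\operatorname{Ent}(X_t)$,
$$\begin{aligned}\operatorname{Ent}(X_t)-\operatorname{Ent}(X_{t+1})&\ge2\operatorname{Ent}(Z)-\operatorname{Ent}(X_t)-\operatorname{Ent}(X_{t+1})\\&=\mathrm D(X_t\|Z)+\mathrm D(X_{t+1}\|Z)\\&\ge\tfrac14\|\Pi(X_t-Z)\Pi\|_1^2\ge\delta^2/16.\end{aligned}$$

The entropy varies by at most $q\log(q\dim H)$ on $\mathcal K_0$. So the process stops after at most $Cq\delta^{-2}\log(Nn)$ steps, and each step has at most $(Nn)^C$ possibilities.

We have divided the dictionaries into at most $\exp(Cq\delta^{-2}\log^2(Nn))$ classes, within each of which $f_\Phi$ varies by $O(\delta)$ on $Y$. Take $F$ to be the supremum of $f_\Phi$ over a class, rescale $\delta$, and apply Lemma A.1. ∎

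## Appendix B. Proofs of Propositions 4.1 and 4.2

### B.1 Proof of Proposition 4.1

Let $\mathbb F=\mathbb F_{256}$. For every $i\ge1$, Garcia and Stichtenoth [3] construct a function field over $\mathbb F$ with genus at most $16^i$ and at least $15\cdot16^i$ rational places. Put $l=8\cdot16^i$, with $i$ maximal subject to $8l\le m_0$. Choose $l$ rational places and one further rational place $Q$.

Let $\mathcal C,\mathcal C_2\subset\mathbb F^l$ be obtained by evaluating, at the $l$ places, the functions whose only pole is at $Q$ and has order at most $l/4$ and $l/2$ respectively. Coordinatewise products of words of $\mathcal C$ lie in $\mathcal C_2$. Distinct words of $\mathcal C_2$ agree in at most $l/2$ positions. By Riemann's inequality $\dim_{\mathbb F}\mathcal C>l/8$, so $m:=\dim_{\mathbb F_2}\mathcal C$ lies in $[l,8l]\subset[m_0/128,m_0]$.

Choose a set $I$ of coordinates such that restriction $\mathcal C\to\mathbb F^I$ is bijective. Put $\pi(p)=\operatorname{Tr}_{\mathbb F/\mathbb F_2}\sum_{a\in I}p_a$. The $\mathbb F_2$-bilinear form $\pi(t't'')$ on $\mathcal C$ is nondegenerate. Using dual bases, we identify $\mathcal C\times\mathcal C$ with $K$ so that this form becomes $t'\cdot t''$. Let $V=\mathcal C_2\cap\ker\pi$.

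Let $E_1$ be the space of real functions on $\{1,\dots,l\}\times\mathbb F^3$. The element $(t,p)$ acts by translating the fibre over $a$ by $(t_a',t_a'',p_a)$. Let $b_0$ and $b$ be the normalized indicators of the sets $\{(a,0,0,0)\}$ and $\{(a,x,y,xy)\}$. Then
$$\beta(t,p)=\frac{\#\{a:p_a=t_a't_a''\}}{256\,l}.$$
If $t'\cdot t''=0$, the choice $p=t't''\in V$ gives the maximum $2\gamma$. Otherwise $t't''\in\mathcal C_2\setminus V$, and every $p\in V$ gives at most $\gamma$. ∎

### B.2 Proof of Proposition 4.2

Let $x\in\Gamma$ act on the $i$-th basis vector of $E$ by $(-1)^{c_i\cdot x}$, where $c_i\in\{0,1\}^k$.

**The non-dyadic groups.** Let $R=\lceil8(k+1)/\eta^2\rceil$, and let $Q$ be the least even integer that is at least $32Rk/\eta$. Define the frequencies
$$p_i=\sum_{a=1}^kc_{ia}Q^{a-1}+2iQ^k,$$
$$A_j=\Big\{\sum_{a=1}^{k+1}2s_aQ^{a-1}:\ 1\le s_1,\dots,s_k\le R,\ \ (j-1)Rd<s_{k+1}\le jRd\Big\}.$$
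By uniqueness of expansions in base $Q$, all these frequencies are distinct. They are less than $M=(2qRd+1)Q^k$, and the hypothesis gives $N\ge16M/\eta$. Let $J$ send the $i$-th basis vector to $w_{p_i}$, and put
$$e_j=\frac1{\sqrt2}\Big(1+|A_j|^{-1/2}\sum_{s\in A_j}w_s\Big).$$
Property (a) follows from the orthogonality of the spaces $W_s$. For (d), multiply $W_{p_i}$ by $\sigma_{ii}$ and fix the orthogonal complement. The same orthogonality shows that

$$\|\tau(g)J-Jx\|=\max_i\|\tau(g)w_{p_i}-(-1)^{c_i\cdot x}w_{p_i}\|. \tag{7}$$

For (b), put $\theta=\sum_{a\le k}x_a/(2Q^{a-1})$. Then $Q^k\theta$ is an integer, and $Q^{a-1}\theta$ is within $1/Q$ of $x_a/2$ modulo one. Choose $g$ with $\zeta(g)=e^{2\pi i\theta'}$ and $|\theta'-\theta|\le1/N$. Then $\zeta(g)^s$ is within $2\pi(2Rk/Q+M/N)\le\eta$ of $1$ for $s\in A_j$, and of $(-1)^{c_i\cdot x}$ for $s=p_i$. Since $|\zeta(g)|=1$, (2) gives $\|\tau(g)w_s\mp w_s\|=|\zeta(g)^s\mp1|$. Together with (7), this proves (b).

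For (c), put $z_a=\zeta(g)^{Q^{a-1}}$. By (2),
$$\langle\tau(g)e_j,e_j\rangle=\frac12+\frac12\operatorname{Re}\prod_{a=1}^{k+1}\operatorname{avg}_{s_a}z_a^{2s_a}.$$
This is nonnegative. The hypothesis of (c) therefore forces $U=+\tau(g)$ for some $g$, and forces every factor to have modulus at least $\frac12$. Summing the geometric series gives $|1-z_a^2|\le4/R$ for $a\le k$, and $|1-z_{k+1}^2|\le4/(Rd)$.

Hence each $z_a$ with $a\le k$ is within $4/R$ of a sign $(-1)^{x_a}$, and
$$|\zeta(g)^{p_i}-(-1)^{c_i\cdot x}|\le4(k+1)/R\le\eta^2/2.$$
Now (2) and (7) give (c).

**The dyadic group.** Write $G=\Gamma\times\Gamma'$, where $|\Gamma'|\ge(Cqd)^3$. Assign each character of $\Gamma'$ independently and uniformly to one of the sets $A_0,\dots,A_q$. By Hoeffding's inequality and a union bound, with positive probability $|A_j|\ge d$ and $|\operatorname{avg}_{\chi\in A_j}\chi(x')|\le\frac12$ for all $j$ and all $x'\neq0$.

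Put $e_j=|A_j|^{-1/2}\sum_{\chi\in A_j}1\otimes\chi$. Let $J$ send the $i$-th basis vector to the function $(x,x')\mapsto(-1)^{c_i\cdot x}\chi_i(x')$, with distinct $\chi_i\in A_0$. Then $\langle Ue_j,e_j\rangle\ge\frac34$ holds exactly when $U=\tau(x,0)$ for some $x$, and this operator satisfies $Ue_j=e_j$ and $UJ=Jx$. Properties (a) and (d) follow from orthogonality of characters. ∎

## Appendix C. Proof of Theorem 3.3

In both parts, $\Gamma$ has exponent two and order $2^{O(m)}$, the space $E$ has dimension $2^{O(m)}$, and $\eta$ is a constant. Every orthogonal representation of such a group is diagonal in some orthonormal basis. For $q\le N^c$ we may therefore apply Propositions 4.1 and 4.2 with some $m\ge cL$, and we may assume that $m$ is large. We write $\mathbf 1_t$ for the indicator of a point $t$.

### C.1 The uniform deviation

Let $\Gamma=K\times V\times\mathbb F_2$, with elements $x=(t,p,z)$. It acts on
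$$E=\ell^2(\Gamma)\oplus\ell^2(\mathbb F_2^m)\oplus E_1\oplus\ell^2(\Gamma),$$
where the action on the second summand is translation by $t'$. For a binary $m\times m$ matrix $A$, let $\psi_A\in\ell^2(\Gamma)$ be the normalization of $(-1)^z\,1[t''=At']$. For nonzero $a\in\mathbb F_2^m$, put
$$v_A=(\mathbf 1_0,\mathbf 1_0,b,\psi_A),\qquad \rho_{a,A}=(c_0\mathbf 1_0,\mathbf 1_a,b_0,-\psi_A),$$
where $c_0=3+\gamma-\beta(0,0)$. Then
$$\langle\rho_{a,A},xv_A\rangle=c_0\,1[x=0]+1[t'=a]+\beta(t,p)-(-1)^z\,1[t''=At'].$$
The value at $x=0$ is $2+\gamma$. The maximum over $x\ne0$ is $2+\max_p\beta((a,Aa),p)$. So the maximum over all $x$ is $2+\gamma$ if $a\cdot Aa=1$, and $2+2\gamma$ if $a\cdot Aa=0$.

Let $\delta$ be a small constant, and apply Proposition 4.2 with $\eta=\delta^7$. Put $\alpha=\sqrt{1-4\delta^2}$, and define $\lambda'>0$ by $\lambda'\alpha+\delta^3(2+\gamma)=\lambda$. Given matrices $A_1,\dots,A_q$, define
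$$\phi_j=\alpha e_j+\delta Jv_{A_j},\qquad r=\lambda'e_j+\delta^2J\rho_{a,A_j},\qquad y_{j,a}=r+\delta\phi_j.$$
The terms $\psi_{A_j}$ cancel, so $y_{j,a}$ does not depend on the matrices. Its norm is $\lambda+O(\delta)\le1$. Also $\langle r,\phi_j\rangle=\lambda$, so the number
$$f_0:=\tfrac12\|r\|^2+\lambda\delta=\langle y_{j,a},r\rangle-\tfrac12\|r\|^2$$
does not depend on $j$, $a$ or the matrices. By (a),
$$\langle r,U\phi_i\rangle=\lambda'\alpha\langle e_j,Ue_i\rangle+\delta^3\langle J\rho_{a,A_j},UJv_{A_i}\rangle.$$

Suppose first that $a\cdot A_ja=1$. If $\langle e_j,Ue_i\rangle<\frac34$, the last display is at most $\lambda$. Otherwise $i=j$, and by (c) it is at most $\lambda+O(\delta^{10})$. Thus (5) gives $f_\Phi(y_{j,a})\ge f_0-O(\delta^{10})$.

Suppose next that $a\cdot A_ja=0$. By (b), some $U$ has $\langle r,U\phi_j\rangle\ge\lambda+s$, where $s=\gamma\delta^3/2$. The code $\ell_j=\delta I+sU$ gives $f_\Phi(y_{j,a})\le f_0-\gamma^2\delta^6/8$.

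Restrict $a$ to vectors of weight two and the $A_j$ to strictly upper triangular matrices. The bits $a\cdot A_ja$ can then be prescribed arbitrarily. We obtain $d_0=q\binom m2$ signals on which the losses can be placed above or below a common threshold, in any pattern, with a constant margin $c$.

Let $P$ be uniform on these signals. Place the loss above the threshold exactly where $P$ exceeds the empirical frequency. Then $Pf_\Phi-P_Sf_\Phi\ge c\|P-P_S\|_1$. A binomial variable with parameters $n$ and $1/d_0$ has mean absolute deviation at least $c\min\{n/d_0,\sqrt{n/d_0}\}$. Hence $\mathcal D_n\ge c\min\{1,\sqrt{d_0/n}\}$. ∎

### C.2 Signals that force the shape of an atom

To bound $\mathcal E_n$ from below we must control every dictionary that an estimator might output. We do so with signals whose norm is just above $\lambda$. For these, the loss is essentially a squared distance between orbits.

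Let $\epsilon$ be a small constant, and put $\delta=\epsilon^2$ and $\kappa=\epsilon^3$. The constants in $O(\cdot)$ below do not depend on $\epsilon$. Let $\Gamma$ be any compact group acting orthogonally on $E$. Suppose that a unit vector $e$ and an isometry $J$ satisfy (a)–(c) with $\eta\le\delta^2$. For $u,v\in E$ of bounded norm, put
$$\iota(u)=\sqrt{1-\delta^2\|u\|^2}\,e+\delta Ju,\qquad y_u=\frac{\lambda}{1-\kappa}\,\iota(u),\qquad d_\Gamma(u,v)=\min_{x\in\Gamma}\|xu-v\|.$$

Define a rescaled loss $h_\Phi(u)$ by
$$\tfrac12\|y_u\|^2-f_\Phi(y_u)=\tfrac12\kappa^2\|y_u\|^2\big(1-\epsilon h_\Phi(u)\big).$$
Thus $f_\Phi(y_u)$ is a fixed increasing affine function of $h_\Phi(u)$, and $0\le h_\Phi\le1/\epsilon$ by (4).

Let $d=\delta^{-1}\operatorname{dist}(\iota(u),\mathcal U\Phi)$. In (4), the maximum of $\langle y_u,z\rangle-\lambda$ is $\kappa\|y_u\|(1-\epsilon d^2/2)$. Any $z$ with a positive numerator has $1-\kappa\le\|z\|\le1$. Therefore
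$$1-\epsilon h_\Phi(u)=(1-\epsilon d^2/2)_+^2+O(\kappa).$$
In particular,

$$h_\Phi(u)\ge\min\{d^2/2,\,1/\epsilon\}-O(\epsilon^2),\qquad h_\Phi(u)=d^2+O(\epsilon)\ \text{ if }d=O(1). \tag{8}$$

**Lemma C.1.** *Let $\phi$ be a unit vector, viewed as a dictionary with one atom.*

*(i) If $\|u\|,\|v\|\le2$ and $\operatorname{dist}(\phi,\mathcal U\iota(v))\le\delta s$ with $s\le1$, then $h_\phi(u)=d_\Gamma(u,v)^2+O(s+\epsilon)$.*

*(ii) Let $a,b\in E$ be unit vectors with orthogonal orbits, and let the distribution $\nu$ give mass $\frac12$ to each orbit. Put $\mathcal T=\{(xa+x'b)/2:x,x'\in\Gamma\}$. Then $\nu h_\phi\ge\frac12-O(\epsilon)$ for every $\phi$, and $\nu h_\phi=\frac12+O(\epsilon)$ for $\phi\in\iota(\mathcal T)$. If $\nu h_\phi\le\frac12+\sqrt\epsilon$, then $\operatorname{dist}(\phi,\mathcal U\iota(\mathcal T))=O(\delta\epsilon^{1/4})$.*

*Proof.* Suppose that $\|\phi-e\|=O(\delta)$, and let $\delta Jv$ be the projection of $\phi$ onto $JE$. Let $U$ minimize $\|\phi-U\iota(u)\|$. The minimum is $\delta d=O(\delta)$, so $\|Ue-e\|=O(\delta)$. By (c), there is $x\in\Gamma$ with
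$$U\iota(u)=Ue+\delta Jxu+O(\delta^2),\qquad U\iota(x^{-1}v)=Ue+\delta Jv+O(\delta^2).$$
By (a), the vector $\phi-\delta Jv-Ue$ is orthogonal to $JE$. Pythagoras' theorem now gives

$$d^2\ge d_\Gamma(u,v)^2+\delta^{-2}\operatorname{dist}\big(\phi,\mathcal U\iota(\Gamma v)\big)^2-O(\delta). \tag{9}$$

For $\phi=\iota(v)$, property (b) also gives $d\le d_\Gamma(u,v)+O(\delta)$. Replacing $\phi$ by $U\phi$ does not change $d$, and moving $\phi$ by $\delta s$ changes $d$ by at most $s$. With (8), this proves (i).

For (ii), every element of $\mathcal T$ has squared norm $\frac12$, and so
$$\int d_\Gamma(u,v)^2\,d\nu(u)=1+\|v\|^2-2\max_{v'\in\mathcal T}\langle v',v\rangle=\tfrac12+\operatorname{dist}(v,\mathcal T)^2.$$
With (i), this gives the value on $\iota(\mathcal T)$. For the other assertions we may assume $\nu h_\phi\le1$. By (8), some $u$ in the support of $\nu$ has $d\le2$. After replacing $\phi$ by some $U\phi$, we thus have $\|\phi-e\|=O(\delta)$. Averaging (9) gives
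$$\nu h_\phi\ge\tfrac12+\operatorname{dist}(v,\mathcal T)^2+\delta^{-2}\operatorname{dist}\big(\phi,\mathcal U\iota(\Gamma v)\big)^2-O(\epsilon).$$
The assertions follow, since $\mathcal T$ is $\Gamma$-invariant and $\iota$ is $O(\delta)$-Lipschitz on bounded sets. ∎

### C.3 The minimax excess risk

Let $\Gamma=K\times V$ act on $E=\ell^2(K)\oplus E_1$, and apply Proposition 4.2 with $\eta=\delta^2$, using the characters as the basis of $\ell^2(K)$. Put
$$a=\mathbf 1_0,\qquad u_t=\mathbf 1_t+b_0\quad(t\in K).$$
Let $\nu$ give mass $\frac12$ to $b$, and spread mass $\frac12$ uniformly over the vectors $\mathbf 1_t$. Let $\nu_0$ be the mixture of $\nu$ and the uniform distribution on the $u_t$, with weights $1-\epsilon$ and $\epsilon$.

We apply Section C.2 with each $e_j$, and write $y_{j,u}$ and $h_\Phi^j(u)$ for the resulting signals and losses. Let $P_0$ be the law of $y_{j,u}$, with $j$ uniform and $u\sim\nu_0$. We measure all risks in terms of $h$, which changes excess risks by a constant factor.

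**Step 1: one atom.** Let $\phi_j^\star$ minimize $\nu_0h^j_\phi$ over unit vectors $\phi$, and let $R_j$ be the minimum. Lemma C.1 gives $R_j\le\frac12+O(\epsilon)$. Since $h\ge0$, it then shows that $\phi_j^\star$ is within $O(\delta\epsilon^{1/4})$ of $\mathcal U\iota(v)$ for some $v\in\mathcal T$.

For $s\in K$, let $\sigma_s$ translate $\ell^2(K)$ by $s$ and fix $E_1$. It is a diagonal sign matrix that preserves $\nu_0$. By (d), $h^j_{\tilde\sigma_s\phi}(u)=h^j_\phi(\sigma_su)$, so every $\tilde\sigma_s\phi_j^\star$ is also an exact minimizer. We may therefore assume that $v$ lies in the $\Gamma$-orbit of $(a+b)/2$. Lemma C.1(i) gives
$$h^j_{\phi_j^\star}(u_t)=\tfrac32-\max_p\beta(t,p)+O(\epsilon^{1/4}).$$

Let $\chi(t)=(-1)^{t'\cdot t''}-2^{-m}$. This function has mean zero, and its other Fourier coefficients have modulus $2^{-m}$. Subtracting the constant $\frac32-\frac32\gamma$ from the last display and using Proposition 4.1, we obtain

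$$\mathbb E_t\,\chi(t)\,h^j_{\phi_j^\star}(u_t)\le-\gamma/2+O(\epsilon^{1/4}+2^{-m})\le-\gamma/4. \tag{10}$$

**Step 2: several atoms.** We claim that every dictionary has $P_0$-risk at least $\operatorname{avg}_jR_j$.

Call an atom $\phi$ *near* $j$ if $\operatorname{dist}(e_j,\mathcal U\phi)<\frac12$. By (a), an atom is near at most one $j$. Suppose that $\phi$ is used by an optimal code for $y=y_{j,u}$. By (3), some $U$ has $\langle r,U\phi\rangle\ge\lambda$. By (4), $\|y-r\|\le\kappa\|y\|$. Hence $\langle y,U\phi\rangle\ge(1-2\kappa)\|y\|$, and $\phi$ is near $j$.

It follows that $\nu_0h^j_\Phi=1/\epsilon$ if no atom is near $j$, and $\nu_0h_\Phi^j\ge R_j$ if exactly one is. If two or more are near $j$, the risk is still nonnegative. There are $q$ atoms, so indices of this last kind are no more numerous than those of the first kind. Since $1/\epsilon\ge2\max_jR_j$, the claim follows.

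**Step 3: the hard distributions.** Fix $0<\alpha\le\frac14$. For $s=(s_1,\dots,s_q)\in K^q$, obtain $P_s$ from $P_0$ by multiplying the probability of $y_{j,u_t}$ by $1+\alpha\chi(t+s_j)$. Define
$$Z_j(\Phi,s_j)=-\mathbb E_t\,\chi(t+s_j)\,h^j_\Phi(u_t).$$
By Step 2, the $P_s$-risk of any $\Phi$ is at least $\operatorname{avg}_j(R_j-\alpha\epsilon Z_j)$. Adding atoms cannot increase the loss, so by (10) the dictionary $(\tilde\sigma_{s_j}\phi_j^\star)_j$ has $P_s$-risk at most $\operatorname{avg}_jR_j-\alpha\epsilon\gamma/4$. The excess risk of $\Phi$ is therefore at least

$$\alpha\epsilon\big(\gamma/4-\operatorname{avg}_jZ_j(\Phi,s_j)\big). \tag{11}$$

For any fixed $\Phi$ we have $|Z_j|\le2/\epsilon$. Parseval's identity gives $\mathbb E_{s_j}Z_j^2\le4^{-m}\epsilon^{-2}$ for uniform $s_j$. Thus $Z_j>\gamma/16$ for at most a fraction $e^{-m}$ of the values of $s_j$, when $m$ is large.

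We use Fano's inequality in the following form. If an event has probability $p$ under the joint law of $(X,Y)$, and probability $p'$ under the product of the marginals, then

$$p\log(1/p')\le I(X;Y)+\log2. \tag{12}$$

Let $s$ be uniform and let $S\sim P_s^n$. Since the $s_j$ are independent,
$$\sum_jI(s_j;\hat\Phi)\le I(s;S)\le n\max_s\mathrm{KL}(P_s\|P_0)\le n\alpha^2.$$
The last step bounds relative entropy by the chi-squared divergence. Applying (12) to the events $Z_j>\gamma/16$ gives
$$\mathbb E\operatorname{avg}_jZ_j(\hat\Phi,s_j)\le\frac\gamma{16}+\frac2\epsilon\cdot\frac{n\alpha^2/q+1}{m}.$$
This is at most $\gamma/8$ for $\alpha=c\min\{1,\sqrt{qm/n}\}$ and $m$ large. Now (11) gives the bound on $\mathcal E_n$. ∎

## Appendix D. Proof of Theorem 5.1

The upper bound on the sample size follows from Theorem 3.1. For the lower bound we use Section C.2 with $\Gamma=G$, the constant function $e=1$, the space $E=e^\perp\subset H$, and the inclusion $J$. Properties (a)–(c) hold with $\eta=0$. We write $gv$ for $\tau(g)v$. The terms $o(1)$ tend to zero uniformly as $N\to\infty$.

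Put $M=\lfloor N^{1/12}\rfloor$, $k=M^3$ and $b=w_k$. Consider the $L^2$-normalization of
$$(1+\operatorname{tr}x)^N=\big(2\cos(\vartheta/2)\big)^{2N},$$
where $\vartheta$ is the angle of $x$. It lies in $H$ and has $L^1$ norm $O(N^{-3/4})$, so its components of index $0$ and $k$ have norm $O(kN^{-3/4})=o(1)$. Remove these components and normalize to obtain $a$.

The orbits of $a$ and $b$ are orthogonal. Up to $o(1)$ in $L^2$, the function $a$ is supported on angles at most $N^{-1/3}$. Hence $A(x):=\langle a,xa\rangle$ is $o(1)$ outside the set $\mathcal N$ of rotations of angle at most $2N^{-1/3}$.

**Step 1: signals of unit norm.** For $\|u\|\le4$, define $h'_\phi(u)$ by
$$\tfrac12-f_\phi(\iota(u))=\tfrac12(1-\lambda)^2-\tfrac12(1-\lambda)\,\delta^2h'_\phi(u).$$
It is nonnegative by (4). We claim that for $\|v\|\le1$,

$$h'_{\iota(v)}(u)=\min_{z\in\operatorname{conv}(Gv)}\Lambda(z)+O(\delta^2),\qquad \Lambda(z)=\|u\|^2+\lambda\|v\|^2+(1-\lambda)\|z\|^2-2\langle u,z\rangle. \tag{13}$$

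Let $z'$ be a convex combination of the vectors $\pm g\,\iota(v)$, with total weight $p$ on the negative signs. When the ratio $(\langle\iota(u),z'\rangle-\lambda)/\|z'\|$ is positive, it equals $1-\lambda/(1-2p)+O(\delta^2)$. So a maximizer in (4) has $p=O(\delta^2)$.

For such $p$, let $z$ be the combination of the vectors $gv$ with the same weights and all signs positive. Then
$$\langle\iota(u),z'\rangle=1-2p-\tfrac{\delta^2}2\big(\|u\|^2+\|v\|^2-2\langle u,z\rangle\big)+O(\delta^4),$$
$$\|z'\|=1-2p-\tfrac{\delta^2}2\big(\|v\|^2-\|z\|^2\big)+O(\delta^4).$$
The ratio is therefore $1-\lambda-2\lambda p-\frac{\delta^2}2\Lambda(z)+O(\delta^4)$, which proves (13).

**Step 2: pairs of spikes.** For $1\le j\le M$, let $t_j$ be the rotation by $2\pi j/k$ about the third axis, and put $u_j=2(a+t_ja)$. Every element of $\mathcal T$ is a translate of some $v=(a+gb)/2$. Fix such a $v$, and put $\Psi(x)=\langle gb,xgb\rangle$, $t=t_j$ and $z_0=(v+tv)/2$. With $c_1=(1-\lambda)/8$,
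$$\langle u_j-(1-\lambda)z_0,\,xv\rangle=(1-c_1)\big(A(x)+A(t^{-1}x)\big)-c_1\big(\Psi(x)+\Psi(t^{-1}x)\big).$$

This function of $x$ takes the same value at the identity and at $t$, and that value is at least $\frac58-o(1)$. The sets $\mathcal N$ and $t\mathcal N$ are disjoint. On each of them the function exceeds that value by at most $o(1)$, because $\Psi$ is $k$-Lipschitz and $kN^{-1/3}=o(1)$. Elsewhere it is at most $\frac14+o(1)$.

By convexity of $\Lambda$, the point $z_0$ thus attains the minimum in (13) up to $o(1)$. Since $A(t)=o(1)$, this minimum is $c_2+c_1\Psi(t)+o(1)$, where $c_2$ depends only on $\lambda$.

Let $\theta=g_{33}\in[-1,1]$ and $\vartheta=2\pi j/k$. The rotation $g^{-1}tg$ has angle $\vartheta$, and its axis has third coordinate $\theta$. Hence
$$\zeta(g^{-1}tg)=\big(\cos(\vartheta/2)\pm i\theta\sin(\vartheta/2)\big)^2=\exp\big(\pm i\theta\vartheta+O(\vartheta^2)\big).$$
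As $k\vartheta^2=O(1/M)$, equation (2) gives $\Psi(t_j)=\cos(2\pi j\theta)+o(1)$.

If $\phi$ is within $O(\delta\epsilon^{1/4})$ of $\mathcal U\iota(\mathcal T)$, then $\pm\phi=\iota(v')$ for some $v'$ within $O(\epsilon^{1/4})$ of $\mathcal T$. The minimum in (13) is Lipschitz in $v$. So there is $\theta=\theta(\phi)$ such that

$$h'_\phi(u_j)=c_2+c_1\cos(2\pi j\theta)+O(\epsilon^{1/4})+o(1),\qquad1\le j\le M. \tag{14}$$

Every $\theta\in[-1,1]$ occurs for some $\phi\in\iota(\mathcal T)$.

**Step 3: the hard distributions.** For $1\le s<M$, put $p_s(j)=(1-\cos(2\pi js/M))/M$, and let $\nu$ be uniform on $\{a,b\}$. Let $P_s$ be a mixture of the law of $y_u$ with $u\sim\nu$ and the law of $\iota(u_j)$ with $j\sim p_s$. Choose the mixture weights, depending only on $\lambda$ and $\epsilon$, so that $P_sf_\phi$ is a fixed increasing affine function of
$$R_s(\phi)=\nu h_\phi+\epsilon^{3/4}\sum_jp_s(j)\,h'_\phi(u_j).$$

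Define
$$F(\theta)=\frac1M\sum_{j=1}^M\cos(2\pi j\theta)=\frac{\sin((2M+1)\pi\theta)}{2M\sin\pi\theta}-\frac1{2M},$$
$$Q_s(\theta)=\sum_jp_s(j)\cos(2\pi j\theta)=F(\theta)-\tfrac12F(\theta-s/M)-\tfrac12F(\theta+s/M).$$
Since $Q_s(s/M)\le-\frac12$, Lemma C.1 and (14) give
$$\min_\phi R_s(\phi)\le\tfrac12+\epsilon^{3/4}\big(c_2-c_1/2+O(\epsilon^{1/4})+o(1)\big).$$

Call $\phi$ *good for* $s$ if $R_s(\phi)\le\min R_s+c_1\epsilon^{3/4}/20$. As $h'\ge0$, a good $\phi$ satisfies $\nu h_\phi\le\frac12+\sqrt\epsilon$, so (14) applies to it by Lemma C.1(ii). Since also $\nu h_\phi\ge\frac12-O(\epsilon)$, we obtain $Q_s(\theta(\phi))\le-\frac25$, for $\epsilon$ small and $N$ large.

The sine quotient in $F$ can be negative only when $\operatorname{dist}(\theta,\mathbb Z)\ge1/(2M+1)$. Hence $F\ge-1/\pi-o(1)\ge-\frac13$, and so $F(\theta(\phi)\pm s/M)\ge\frac1{15}$ for one choice of sign. But $|F(\theta)|\le1/(2M\operatorname{dist}(\theta,\mathbb Z))$. Each $\phi$ is therefore good for at most $32$ values of $s$.

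Let $s$ be uniform and $S\sim P_s^n$. Since $p_s(j)\le2/M$, we have $I(s;S)\le n\log2$. By (12), any estimator is good for $s$ with probability at most
$$\frac{(n+1)\log2}{\log((M-1)/32)}.$$
This is at most $\frac12$ when $1\le n\le c\log N$, and then the expected excess risk is bounded below by a positive constant. ∎
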